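# Delegates Wear Out: Tight Bounds for Non-Convex Federated Optimization with Several Delegate Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Rodomanov and Stich assigned prices to the ways a server can select clients, and designed a non-convex method around a single cheap *delegate* client. They asked whether more delegates reduce the cost. Statistical intuition suggests that $k$ delegates sampled from the population should save a factor of $\sqrt k$ in the number of expensive rounds. We show that this is false.

Let $T=\delta F^0/\varepsilon^2$, where $\delta$ is the dissimilarity constant, $F^0$ the initial gap and $\varepsilon$ the target gradient norm. With full participation and $k$ random delegates, the optimal number of expensive rounds is $\Theta(1+\min\{T,T^2/k\})$. Extra delegates therefore save at most a constant factor until they outnumber the iterations. Beyond that point, it is optimal to use each of them once. For $k\lesssim T$, a single problem defeats *every* choice of $k$ delegates.

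We also determine the optimal cost for every cohort size, up to the price of one initial synchronization. The lower bounds hold for all randomized algorithms, in polynomial dimension, once the local smoothness constant exceeds the dissimilarity by a polynomial in $k$. They rest on a smooth objective that detects whose gradients were used to make progress and withholds later information from those clients.

## 1 Introduction

**Motivation.** In the model of [1], a round with chosen clients costs $C_A$, a round with random clients costs $C_R$, and a round with a fixed set of delegates costs $1$. For $n$ clients, cohorts of size $m$ and one delegate, the method I-CGM-RG-SAGA of [1] finds an $\varepsilon$-stationary point at cost

$$
O\Bigl(C_A\frac nm+C_R\Bigl(\Delta_1+\frac{\sqrt n}{m}\delta\Bigr)\frac{F^0}{\varepsilon^2}\Bigr). \tag{1}
$$

Here $\Delta_1$ is the dissimilarity of the delegate and $\delta$ that of an average client. The conclusion of [1] asks whether (1) improves with several delegates.

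The question is interesting when the delegates are representative, since copies of one client add nothing. Suppose they form a random sample of size $k$. They can cheaply act as one client holding their average function. If the differences between the local functions and the global one are $\delta$-smooth quadratics on $\mathbb R^d$, this average has dissimilarity $O(\delta\sqrt{\log d/k})$. This is the principle of statistical preconditioning [2, 3].

For general functions, uniform concentration loses a power of the dimension. However, an algorithm needs accuracy only along its own trajectory, and it may add noise, cross-validate or rotate its delegates. One could therefore still hope to gain $\sqrt k$. We prove that no such technique succeeds.

**Contributions.** Write $T_1=\Delta_1F^0/\varepsilon^2$ and $T_\delta=\delta F^0/\varepsilon^2$.

- We give a method that uses every sample from the delegates once. It replaces the term $C_RT_1$ in (1) by $C_R\min\{T_1,T_\delta^2/k\}+T_1$. (Section 3)
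- We construct an objective that traces the clients used by an algorithm. All its local functions are similar to the global one, yet a client becomes uninformative after a bounded number of uses. (Section 4)
- We show that $\Omega(T_1)$ expensive rounds remain necessary for any set of $k\lesssim T_1$ delegates. This holds even if the set is chosen with knowledge of the problem and rounds with it are free. (Theorem 5.1)
- We prove a lower bound matching our method for random delegates. This answers the question of [1] in the parameter range of Theorem 5.2. (Corollary 5.3)

Table 1 summarizes the results. Appendix A discusses earlier work and the origin of the techniques.

**Table 1.** Rounds with non-delegates, up to absolute constants and an additive $n/m$.

| Result | Extra delegates | Rounds |
|---|---|---|
| Upper bound [1] | none | $\frac{\sqrt n}{m}T_\delta+T_1$ |
| **Upper bound (Theorem 3.1)** | $k$ random | $\frac{\sqrt n}{m}T_\delta+\min\{T_1,T_\delta^2/k\}$ |
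| **Lower bound (Theorem 5.1)** | the best $k\lesssim T_1$ | $T_1$ |
| **Lower bound (Theorem 5.2)** | $k$ random | $\frac{\sqrt n}{m}T_\delta+\min\{T_1,T_\delta^2/k\}$ |

## 2 Problem Formulation

The goal is to find an approximate stationary point of $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, starting from $x^0=0$. The differentiable function $f_i$ belongs to client $i$.

**Notation.** We put $h_i=f-f_i$ and $n_m=n/m$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. The letters $c$ and $C$, with or without numerical subscripts, denote positive absolute constants. The symbols $O$, $\lesssim$ and $\asymp$ hide such constants. We define

$$
\mathcal R_k=\frac{\sqrt n}{m}T_\delta+\min\Bigl\{T_1,\frac{T_\delta^2}{k}\Bigr\}.
$$

### 2.1 Algorithms and Their Complexity

We use the model of [1]. In each round the server sends arbitrary messages to at most $m$ clients. Each participant $i$ adaptively queries the oracle $x\mapsto(f_i(x),\nabla f_i(x))$ and then replies. Participants cannot talk to one another within a round. Memory is unlimited, and all rules may be randomized.

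There are three kinds of rounds, with $1\le C_R\le C_A$:

- **A-CSS** contacts any $m$ clients, at cost $C_A$.
- **R-CSS** contacts a uniformly random set of $m$ clients, at cost $C_R$.
- **D-CSS** contacts the delegates $\{1\}\cup D$, at cost $1$.

We call rounds of the first two kinds *paid*. The set $D\subseteq[n]$ is the *panel*. It has size $k$, where $1\le k<m$. It is known to the algorithm and stays fixed during the run. A *random panel* is drawn uniformly after the problem has been fixed, and expectations then include this draw.

The *communication complexity* is the expected total cost. The *local complexity* is the expected sum, over all rounds, of the largest number of queries made by a participant. Both are taken in the worst case over the problem class. An algorithm has *accuracy $\varepsilon$* if it stops almost surely with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.

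### 2.2 Problem Class

The class $\mathcal F$ consists of the problems with $f(0)-\inf f\le F^0$ that satisfy the three assumptions of [1].

**Assumption 2.1.** The function $h_1$ is $\Delta_1$-smooth.

**Assumption 2.2.** For all $x,x'$, we have $\frac1n\sum_i\|\nabla h_i(x)-\nabla h_i(x')\|^2\le\delta^2\|x-x'\|^2$.

**Assumption 2.3.** The function $f_1$ is $L_1$-smooth.

Throughout, $T_1\ge1$ and $\Delta_1\le\delta$. The latter says that the original delegate is no worse than an average client.

## 3 I-CGM with Single-Use Delegates

Given an estimate $g^t$ of $\nabla f(x^t)$, the inexact composite gradient method of [1] lets client 1 compute

$$
x^{t+1}\approx\arg\min_x\Bigl\{f_1(x)+\langle g^t-\nabla f_1(x^t),x-x^t\rangle+\frac\lambda2\|x-x^t\|^2\Bigr\}. \tag{I-CGM}
$$

We keep its local solver, recalled in Lemma B.1, and change only the estimator.

A random panel yields $k$ independent uniform indices in $[n]$ as follows. Suppose $r$ distinct clients have been drawn so far. With probability $r/n$, repeat one of them, chosen uniformly. Otherwise, take a uniformly random unused member of $D$.

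Split these indices into disjoint batches $I_1,I_2,\dots$ of size $b$, and fix a period $\tau$. Let $S_t$ denote a fresh R-CSS sample. Set $g^0=\nabla f(x^0)$ and

$$
g^t=\begin{cases}
g^{t-1}+\frac1b\sum_{i\in I_t}\bigl(\nabla f_i(x^t)-\nabla f_i(x^{t-1})\bigr),&\tau\nmid t,\\[3pt]
g^{t-\tau}+\frac1m\sum_{i\in S_t}\bigl(\nabla f_i(x^t)-\nabla f_i(x^{t-\tau})\bigr),&\tau\mid t.
\end{cases} \tag{2}
$$

Only the second line needs a paid round.

**Theorem 3.1.** *With a random panel, accuracy $\varepsilon$ can be reached on $\mathcal F$ with communication complexity*

$$
O(C_An_m+C_R\mathcal R_k+T_1)
$$

*and local complexity $O\bigl(n_m+(L_1+\Delta_1+\sqrt n\,\delta/m)F^0/\varepsilon^2\bigr)$.*

The proof is in Appendix C. Discarding each batch after one use looks wasteful, since contacting it again costs almost nothing. The rest of the paper shows that reuse cannot improve the bound.

## 4 An Objective That Traces Its Clients

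The objective is a chain of $J$ levels, and the clients have $M$ *types*. At each level, a client of type $\ell$ sees the descent direction $u$ only through a marked copy $u+\eta_\ell$. A point built from some copies correlates slightly more with one of them than with any unseen copy. The objective detects this and charges the responsible types in a *ledger*. The next direction depends on the ledger, and types with a large balance do not see it.

The difficulty is to do this without creating stationary points where the tracing is ambiguous, while keeping the local functions similar. We place all sharp operations in a term shared by every client, so that they cancel in $h_i$. The ledger ranges over a convex set, so ambiguous cases can be resolved by averaging.

Fix an integer $H\ge16$, put $M=4H$, and let $J$ be a multiple of $H$. The levels are grouped into *eras* of length $H$. For a level $j$, write $j-1=e_jH+p_j$ with $0\le p_j<H$.

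### 4.1 The Ledger

Let $\mathcal L$ be the union of the $2M$ shifted lattices

$$
\tfrac1M\bigl(\mathbb Z^M+\tfrac r{2M}\mathbf 1\bigr),\qquad r=0,\dots,2M-1.
$$

For $v\in\mathcal L$, the set $U_v=\{\ell\in[M]:v_\ell\le1\}$ lists the types that are not yet worn out. Define polytopes $\mathcal P_j$ and finite sets $V_j$ recursively by

$$
\mathcal P_j=\begin{cases}\{0\},&p_j=0,\\ \operatorname{conv}\{v+\mathbf e_\ell:v\in V_{j-1},\ \ell\in U_v\},&p_j>0,\end{cases}
\qquad
V_j=\Bigl\{v\in\mathcal L:\operatorname{dist}_\infty(v,\mathcal P_j)<\tfrac1{2M}\Bigr\}.
$$

Here $\mathbf e_\ell$ is a coordinate vector. The elements of $V_j$ are the *vertices* of level $j$. Vertices of different levels are regarded as distinct.

Fix a $C^2$ function $\phi$ with $\phi=0$ on $(-\infty,0]$, $\phi=1$ on $[1,\infty)$ and $0\le\phi'\le2$. For $\beta\in\mathbb R^M$, put

$$
\alpha_v(\beta)=\prod_{\ell=1}^M\phi\bigl(2M-4M^2|\beta_\ell-v_\ell|\bigr).
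$$

**Lemma 4.1.**

1. *The sets $\mathcal P_j$ and $V_j$ lie in $[-\frac18,\frac{17}8]^M$. Moreover, $|V_j|\le2M(3M)^M$, and $|U_v|\ge M/2$ for all $v\in V_j$.*
2. *For $\beta\in\mathcal P_j$, at most $2M$ vertices of $V_j$ have $\alpha_v(\beta)>0$, and at least $M$ have $\alpha_v(\beta)=1$.*

### 4.2 The Tracing Rule

We need a smooth substitute for the maximum that ignores every entry noticeably below the largest one. Let $t\in\mathbb R^U$ with $U\subseteq[M]$. If $\max t>0$, define $\theta=\theta(t)>0$ and $q=q(t)$ by

$$
q_\ell=\bigl(M(t_\ell/\theta-1)\bigr)_+^3,\qquad\sum_{\ell\in U}q_\ell=1. \tag{3}
$$

Otherwise set $\theta=0$ and $q=0$. We extend $q$ by zeros to $\mathbb R^M$.

**Lemma 4.2.** *Equation (3) has a unique solution, with the following properties.*

1. *$\theta\ge\frac M{M+1}\max t$. Replacing entries $t_\ell\le\theta$ by other values at most $\theta$ changes neither $\theta$ nor $q$.*
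2. *Where $\theta>0$, we have $\partial_\ell\theta\ge0$ and $\theta\|\partial_\ell q\|_1\le12M^2\partial_\ell\theta$.*
3. *The maps $\theta^2$ and $\theta^2q$ have $M^{O(1)}$-Lipschitz derivatives on $\mathbb R^U$.*

### 4.3 The Local Functions

Let the integer $Q\ge1$ bound the number of queries per client. Set

$$
S=2MnQ,\qquad\xi=\frac1{24\sqrt S},\qquad\kappa=112M^4,\qquad\mu=10^{-6}.
$$

**Hidden vectors.** For each vertex $v$, draw independent vectors $c_v$, $u_v$ and $(\eta_{v\ell})_{\ell\in U_v}$ from $\mathcal N(0,I_{d_0}/d_0)$. We call $c_v$ a *code* and $w_{v\ell}=u_v+\eta_{v\ell}$ a *key*.

Let $\mathcal E$ be the following event: for any set of at most $10/\xi^2$ vertices, the Gram matrix of all their vectors $c_v,u_v,\eta_{v\ell}$ has spectrum in $[\frac12,\frac32]$.

**Variables.** A point is $x=(y_1,z_1,\dots,y_J,z_J)$, with blocks in $\mathbb R^{d_0}$. Let $\rho(y)=y/\sqrt{1+\|y\|^2}$, and write $Y_j=\rho(y_j)$ and $Z_j=\rho(z_j)$. For $v\in V_j$ and $\ell\in U_v$, put

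$$
a_v=(\langle c_v,Y_j\rangle-\xi)_+,\qquad s_{v\ell}=\langle w_{v\ell},Z_j\rangle,\qquad t_{v\ell}=s_{v\ell}-\xi.
$$

Apply the tracing rule to $(t_{v\ell})_{\ell\in U_v}$ to obtain $\theta_v$ and $q_v$. The vertex $v$ is *active* at $x$ if $a_v>0$ or $\theta_v>0$.

**Private links.** These reveal a key to a client that presents a code. Let $\varphi(a,s)=a^2s/\sqrt{a^2+s^2}$ for $a>0$, and $\varphi(a,s)=0$ otherwise. Define

$$
A_{j\ell}=\sum_{v\in V_j:\ \ell\in U_v}\frac M{|U_v|}\varphi(a_v,s_{v\ell}),\qquad\bar A_j=\frac1M\sum_{\ell=1}^MA_{j\ell}.
$$

**Shared links.** These trace the keys, update the ledger and reveal the next codes. Let $\Pi_j=\sum_{v\in V_j}\theta_v^2$. Set $\beta_j=0$ if $p_j=0$. Otherwise, when $\Pi_{j-1}>0$, set

$$
\beta_j=\frac1{\Pi_{j-1}}\sum_{v\in V_{j-1}}\theta_v^2\,(v+q_v)\in\mathcal P_j. \tag{4}
$$

Define

$$
\mathbf c_j(\beta)=\frac1{\sqrt{3M}}\sum_{v\in V_j}\alpha_v(\beta)c_v,\qquad
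\Gamma(\Pi)=\frac{2(64\Pi)^\kappa}{1+(64\Pi)^\kappa},\qquad
B_j=\Gamma(\Pi_{j-1})\bigl(2+\langle\mathbf c_j(\beta_j),Y_j\rangle\bigr).
$$

Here $\Pi_0=1/64$, and $B_j=0$ when $\Pi_{j-1}=0$.

**Assignment to clients.** An *assignment* is a family of weights $\omega_{ij\ell}\ge0$ with $\omega_{1j\ell}=0$ and $\frac1n\sum_i\omega_{ij\ell}=\frac1M$ for all $j,\ell$. The unscaled local functions are

$$
\boxed{\;G_i=G_0-\sum_{j,\ell}\omega_{ij\ell}A_{j\ell},\qquad G_0=\frac\mu2\|x\|^2-200\sum_{j=1}^JB_j.\;}
$$

Their average is $G=G_0-\sum_j\bar A_j$.

In a *typed assignment*, each type is given to $\nu$ clients, where $M\nu<n$. A client of type $\ell$ has $\omega_{ij\ell}=\omega:=n/(M\nu)$ for all $j$, and its other weights vanish. The remaining clients, including client 1, have no type and hold $G_0$.

**Lemma 4.3 (Regularity).** *There is an absolute constant $C_0\ge1$ such that, on $\mathcal E$, every $A_{j\ell}$ is $C_0$-smooth, $G_0$ is $M^{C_0}$-smooth, and $G(0)-\inf G\le1203J$.*

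**Lemma 4.4 (Large gradient).** *On $\mathcal E$, suppose that $\Pi_J=0$ at $x$ and that every level has at most $S$ active vertices at $x$. Then $\|\nabla G(x)\|\ge\mu/2$.*

The constants in these two conclusions do not depend on $Q$. A larger query budget only increases the dimension.

### 4.4 Progress of an Arbitrary Algorithm

We compare the real run with a *simulated run*, which records the codes and keys known to each client. Initially, the codes of level 1 are known. At the start of a round, every participant knows everything learned by anyone in earlier rounds. A query of client $i$ is processed in three steps.

- **(S1)** For every known code $c_v$ with $v\in V_j$, the client learns the keys $w_{v\ell}$ with $\ell\in U_v$ and $\omega_{ij\ell}>0$.
- **(S2)** The function $G_i$ is *masked*: $a_v$ is replaced by $0$ for unknown codes, and $t_{v\ell}$ by $0$ for unknown keys. For every $j\ge2$ with masked $\Pi_{j-1}>0$, the client learns the codes of level $j$ with $\alpha_v(\beta_j)>0$, where $\beta_j$ is also masked.
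- **(S3)** The client receives the value and gradient of the masked function.

The answer in (S3) depends only on vectors that the client now knows. Indeed, $\alpha_v$ and $B_j$ have zero gradient wherever they vanish. A client that attempts more than $Q$ queries in total is halted, and the simulated run is aborted after that round.

**Lemma 4.5 (Simulation).** *Let $M\le n$ and $\varrho\in(0,\frac12)$. There is $d_0\le(nQ\log(J/\varrho))^{O(1)}$ such that, for every algorithm, panel and assignment, the following hold together with probability at least $1-\varrho$.*

1. *The event $\mathcal E$ occurs.*
2. *The real and simulated runs agree until some client exceeds $Q$ queries.*
3. *If the simulated run outputs $\hat x$ before any code of level $J$ is known, then $\|\nabla G(\hat x)\|\ge\mu/2$.*

**Lemma 4.6 (Delegates wear out).** *Consider a typed assignment and a set $E_0$ of types with $|E_0|+1\le H/16$. Suppose a code of level $J$ becomes known in the simulated run. Then at least $J/16$ rounds contained a client with a type outside $E_0$.*

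The proofs for this section are in Appendix D.

## 5 Communication Complexity with Several Delegates

Our first lower bound allows the panel to depend on the problem. It also holds under the strongest form of similarity, in which every client is as good as client 1.

**Theorem 5.1 (Every panel).** *Let $k\le\min\{n/1280,\,cT_1\}$ and $L_1\ge(2k)^C\Delta_1$. For every algorithm and every $Q\ge1$, there is a problem in $\mathcal F$ of dimension at most $(nQT_1)^C$ with the following properties.*

1. *Every $f_i$ is $L_1$-smooth and every $h_i$ is $\Delta_1$-smooth.*
2. *For every panel of size $k$, the probability that the algorithm outputs a point with $\|\nabla f(\hat x)\|<2\varepsilon$, using fewer than $cT_1$ paid rounds and at most $Q$ queries per client, is at most $1/100$.*

The theorem covers $m=n$ and places no limit on the number of D-CSS rounds. For random panels, we can also treat larger $k$.

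**Theorem 5.2 (Random panel).** *Let $\delta/\sqrt n\le\Delta_1\le\delta$, $k\le n/1280$ and $L_1\ge(2k)^C\Delta_1$. Suppose an algorithm with a random panel has accuracy $\varepsilon$ and local complexity at most $K$, where $K\ge1$, on the problems in $\mathcal F$ of dimension at most $(nKT_1)^C$. Then its worst-case expected number of paid rounds is at least $c\mathcal R_k-n_m$. Its communication complexity is at least*

$$
c\,(C_R\mathcal R_k+T_1)-C_Rn_m.
$$

Both proofs are in Appendix E. Let $N_k^\star$ be the infimum of the communication complexity on $\mathcal F$, over algorithms with a random panel, accuracy $\varepsilon$ and finite local complexity. Theorems 3.1 and 5.2 give the following.

**Corollary 5.3.** *For the parameters of Theorem 5.2,*

$$
\boxed{\;N_k^\star+C_An_m\;\asymp\;C_An_m+C_R\Bigl(\frac{\sqrt n}{m}T_\delta+\min\Bigl\{T_1,\frac{T_\delta^2}{k}\Bigr\}\Bigr)+T_1.\;}
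$$

Up to the initial synchronization, extra delegates can thus improve the order of (1) only when

$$
k\gg\frac{\delta^2F^0}{\Delta_1\varepsilon^2}.
$$

For every fixed $k$ in this range, the one-delegate method of [1] remains optimal as $\varepsilon\to0$.

## 6 Conclusion

A representative panel does not stay representative along a non-convex trajectory that it helped to compute. In the worst case, unlimited access to $k$ random delegates is worth no more than $k$ fresh samples. The random rounds in the model of [1] therefore supply something that a fixed panel cannot: independence from the current iterate.

**Limitations and future extensions.**

1. The lower bounds need $L_1/\Delta_1\ge\operatorname{poly}(k)$. They cover every guarantee that, like (1), is independent of $L_1$. We do not know the answer for $L_1\asymp\Delta_1$.
2. The dimension is polynomial but large, and we have not determined the complexity in fixed dimension.
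3. We have not determined the optimal initialization cost, or the tight rate outside $\delta/\sqrt n\le\Delta_1\le\delta$.
4. The results are worst-case statements, and the constants have not been optimized.

# Appendix

## A Related Work

### A.1 Complexity Bounds

The closest lower bound is that of Patel et al. [4], which gives $\Omega(\delta F^0/\varepsilon^2)$ rounds for zero-respecting methods. Their chain is adapted in [5]. Its links alternate between two kinds of clients, so a panel containing both kinds needs no paid rounds. Restricting such a chain to a $1/k$ fraction of the population hides it from a random panel. However, this multiplies the average dissimilarity by $\sqrt k$ and yields only $\Omega(T_\delta/\sqrt k)$. Theorem 5.1 removes this loss.

The finite-sum bounds [6, 7, 8] count oracle calls, including repeated calls to one component. They do not address free access to a panel. The term $\sqrt n\,T_\delta/m$ in Theorem 5.2 uses the familiar device of distributing links among single clients, as in [7]. We include its proof for completeness. The new term is $\min\{T_1,T_\delta^2/k\}$.

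For strongly convex problems, Wang [9] studies bounded cohort sizes, and Bylinkin et al. [10] separate the communication complexities of two client groups.

### A.2 Techniques

The idea of identifying a sample and then making it unrepresentative comes from adaptive data analysis [11, 12]. Tracing by inner products appears in [13]. In [11, 12] an interactive adversary chooses the queries. Here the adversary is one fixed smooth function, and the algorithm may backtrack and combine many histories.

Encoding a sample in the iterate is used in [14] against particular gradient methods. Hidden random directions and the map $\rho$ come from [15], and a blockwise version is used in [8]. The shifted cubes of Section 4.1 are the Kolmogorov–Ostrand covering [16]. The estimator (2) is a two-level recursive gradient in the manner of [17, 18].

## B Technical Preliminaries

**Lemma B.1** ([1], Corollary 3.2 and Lemma 3.4). *Let Assumptions 2.1 and 2.3 hold, let $\lambda>\Delta_1$, and put $p=\frac{\lambda-\Delta_1}{8(L_1+\lambda)}$. Solve each subproblem of (I-CGM) by $1+\operatorname{Geom}(p)$ composite gradient steps from $x^t$, which is $1/p$ steps on average. Put $\Sigma_t^2=\mathbb E\|g^t-\nabla f(x^t)\|^2$ and $\chi_t^2=\mathbb E\|x^t-x^{t-1}\|^2$. If*

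$$
\Bigl(\frac{12(\lambda+\Delta_1)^2}{(\lambda-\Delta_1)^2}+8\Bigr)\sum_{t=0}^{T-1}\Sigma_t^2\le(\lambda+\Delta_1)^2\sum_{t=1}^T\chi_t^2,
$$

*then a uniformly chosen $\hat x\in\{x^1,\dots,x^T\}$ satisfies*

$$
\mathbb E\|\nabla f(\hat x)\|^2\le\frac{32(\lambda+\Delta_1)^2}{\lambda-\Delta_1}\cdot\frac{F^0}T.
$$

The Jacobian of $\rho$ is $\rho'(y)=(I-\rho(y)\rho(y)^\top)/\sqrt{1+\|y\|^2}$. It has norm at most $1$ and is $O(1)$-Lipschitz.

**Lemma B.2.** *If $\|g\|\ge8\mu$ and $\langle g,\rho(y)\rangle\le\|g\|/2$, then $\|\rho'(y)g-\mu y\|\ge\mu/2$.*

*Proof.* Put $r=\sqrt{1+\|y\|^2}$, $\hat g=g/\|g\|$ and $a=\langle\hat g,\rho(y)\rangle\in[-1,\frac12]$. Then

$$
\langle\rho'(y)g-\mu y,\ \hat g-\rho(y)\rangle=\|g\|\Bigl(\frac{1-a^2}r-\frac a{r^3}\Bigr)+\mu\Bigl(r(1-a)-\frac1r\Bigr).
$$

If $a\ge0$, the first bracket is at least $1/(4r)$, so the sum is at least $\mu(1/r+r/2)\ge\mu$. If $a<0$, that bracket is at least $r^{-3}$, so the sum is at least $\mu(8r^{-3}+r-1/r)\ge\mu$. The claim follows because $\|\hat g-\rho(y)\|\le2$. ∎

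## C Proof of Theorem 3.1

Let $T=\lceil342T_1\rceil\le343T_1$.

Suppose first that $k<2T\delta^2/\Delta_1^2$. Then $T_\delta^2/k\ge T_1/686$, and we run I-CGM-RG-SAGA. By Theorem 6.1 of [1], it has accuracy $\varepsilon$, cost (1), and the stated local complexity.

Otherwise, use the estimator (2) with

$$
\lambda=7\Delta_1,\qquad b=\lfloor k/T\rfloor,\qquad\tau=\lfloor b\Delta_1^2/\delta^2\rfloor\ge1.
$$

The sample used at iteration $t$ is independent of the earlier samples and of $x^0,\dots,x^t$. The errors of the increments in (2) are therefore martingale differences.

By Assumption 2.2, a panel increment has variance at most $\delta^2\chi_t^2/b$. An R-CSS increment has variance at most

$$
\frac{\delta^2}m\mathbb E\|x^t-x^{t-\tau}\|^2\le\frac{\tau\delta^2}m\sum_{t-\tau<t'\le t}\chi_{t'}^2.
$$

Each panel increment enters at most $\tau$ estimates, and each R-CSS increment enters at most $T$. Since $bT\le k<m$,

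$$
\sum_{t=0}^{T-1}\Sigma_t^2\le\Bigl(\frac{\tau\delta^2}b+\frac{T\tau\delta^2}m\Bigr)\sum_{t=1}^T\chi_t^2\le2\Delta_1^2\sum_{t=1}^T\chi_t^2.
$$

Lemma B.1 applies because $2(12\cdot\frac{16}9+8)\le64$. It gives $\mathbb E\|\nabla f(\hat x)\|^2\le342\Delta_1F^0/T\le\varepsilon^2$.

The method uses $\lceil n_m\rceil$ A-CSS rounds and at most $2T$ D-CSS rounds. The number of R-CSS rounds is at most

$$
\frac T\tau\le\frac{4T^2\delta^2}{k\Delta_1^2}=O\Bigl(\frac{T_\delta^2}k\Bigr),
$$

and it is also at most $T$. The local complexity is $O(n_m+T+T/p)$, as required. ∎

## D Proofs for the Hard Objective

### D.1 Proof of Lemma 4.1

The step $v\mapsto v+\mathbf e_\ell$ increases only a coordinate that was at most $1$. Rounding from $\mathcal P_j$ to $V_j$ changes each coordinate by less than $1/(2M)$. By induction within an era, every point $v$ of $\mathcal P_j\cup V_j$ satisfies

$$
-\frac{p_j+1}{2M}\le v_\ell\le2+\frac{p_j+1}{2M},\qquad\sum_\ell v_\ell\le p_j+\frac{p_j+1}2\le\frac{3M}8.
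$$

Since $p_j+1\le M/4$, this gives the stated box and hence the bound on $|V_j|$. If $r$ coordinates exceed $1$, then $r-M/8\le3M/8$. Thus $|U_v|\ge M/2$.

For part 2, the cubes of side $1/M$ centered at the points of one lattice tile $\mathbb R^M$. The function $\alpha_v$ is positive only in the open cube around $v$. Hence at most one point of each lattice has $\alpha_v(\beta)>0$, and that point lies in $V_j$.

Moreover, $\alpha_v=1$ at points of its cube that are at distance at least $1/(4M^2)$ from the walls. In any one coordinate, the walls of the $2M$ tilings are spaced $1/(2M^2)$ apart. Each coordinate of $\beta$ is therefore too close to a wall for at most one tiling. At least $M$ tilings remain. ∎

### D.2 Proof of Lemma 4.2

As $\theta$ increases, the sum in (3) decreases continuously from $\infty$ to $0$, strictly while it is positive. This proves existence and uniqueness. The inequality $q_\ell\le1$ gives $t_\ell\le(1+1/M)\theta$. Entries at most $\theta$ do not contribute to the sum. This proves part 1.

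Put $r_\ell=M(t_\ell/\theta-1)_+\in[0,1]$, so that $q_\ell=r_\ell^3$. Let

$$
\mathcal D=\sum_\ell r_\ell^2(1+r_\ell/M)\in[1,2M].
$$

Implicit differentiation gives

$$
\partial_\ell\theta=\frac{r_\ell^2}{\mathcal D},\qquad
\theta\,\partial_\ell q_{\ell'}=3Mr_{\ell'}^2\Bigl(\mathbf 1\{\ell=\ell'\}-\bigl(1+\tfrac{r_{\ell'}}M\bigr)\partial_\ell\theta\Bigr).
$$

Hence $\theta\|\partial_\ell q\|_1\le6M\mathcal D\,\partial_\ell\theta$, which proves part 2.

Every first partial derivative of $\theta^2$ or $\theta^2q_{\ell'}$ has the form $\theta\,\Psi(r)$. The function $\Psi$ and its gradient are bounded by $M^{O(1)}$ on the range of $r$. The function $\theta$ has bounded gradient, and $r$ has local Lipschitz constant $M^{O(1)}/\theta$. These partial derivatives are therefore locally $M^{O(1)}$-Lipschitz on $\{\max t>0\}$. They tend to zero at its boundary, since $\theta\le\max t$. Extending them by zero proves part 3. ∎

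### D.3 Proof of Lemma 4.3

**Sparsity.** On $\mathcal E$, for any $Y,Z$ in the unit ball and any set of at most $10/\xi^2$ vertices,

$$
\sum_v\langle c_v,Y\rangle^2\le\frac32,\qquad\sum_v\max_\ell\langle w_{v\ell},Z\rangle^2\le3. \tag{5}
$$

Consequently, at any point, a level has fewer than $1.5/\xi^2$ vertices with $a_v>0$ and fewer than $3/\xi^2$ with $\theta_v>0$.

When comparing gradients at two points, we may therefore restrict each level to at most $9/\xi^2$ vertices. On this set, the maps $Y\mapsto(\langle c_v,Y\rangle)_v$ and, for fixed $\ell$, $Z\mapsto(\langle w_{v\ell},Z\rangle)_v$ have operator norm at most $\sqrt3$.

**Private links.** For $a>0$,

$$
\partial_s\varphi=\frac{a^4}{(a^2+s^2)^{3/2}},\qquad
\partial_a\varphi=\frac{as(a^2+2s^2)}{(a^2+s^2)^{3/2}},\qquad
|\partial_a\varphi|\le2a,\qquad|\varphi|\le a|s|. \tag{6}
$$

The second derivatives are homogeneous of degree zero and bounded. The gradient tends to zero as $a\downarrow0$. Thus $\varphi$ is $O(1)$-smooth on $\mathbb R^2$.

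Since $M/|U_v|\le2$, sparsity shows that $A_{j\ell}$ is $O(1)$-smooth in $(Y_j,Z_j)$ on the product of unit balls. Its gradient vanishes at the origin, so it is bounded there. Composition with $\rho$ preserves $O(1)$-smoothness.

**Shared links.** Let $\Xi$ denote the sum in (4), with $\Xi=0$ if $p_j=0$. By sparsity and Lemma 4.2(3), $\Pi_{j-1}$ and $\Xi$ are functions of $Z_{j-1}$ whose derivatives are bounded and Lipschitz, with constants $M^{O(1)}$.

At most $2M$ bumps contribute to $\mathbf c_j$ at any point, so its first two derivatives are bounded by $M^{O(1)}$. Furthermore,

$$
\Gamma(\Pi)\le2\min\{1,(64\Pi)^\kappa\},\qquad|\Gamma^{(r)}(\Pi)|\lesssim\kappa^r\,\Gamma(\Pi)/\Pi^r\quad(r=1,2).
$$

Hence the maps $\Gamma(\Pi)$ and $\Gamma(\Pi)\mathbf c_j(\Xi/\Pi)$ have first and second derivatives bounded by $M^{O(1)}$ on the convex cone $\{(\Pi,\Xi):\Pi\ge0,\ \Xi\in\Pi\mathcal P_j\}$. These derivatives tend to zero at its apex. By the chain rule, $B_j$ is $M^{O(1)}$-smooth. Different $B_j$ involve disjoint blocks, so the same holds for $G_0$.

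**Initial gap.** Lemma 4.1(2) and $\mathcal E$ give

$$
\frac1{\sqrt6}\le\|\mathbf c_j(\beta)\|\le1\qquad(\beta\in\mathcal P_j). \tag{7}
$$

Thus $0\le B_j\le6$. By (5), (6) and Cauchy–Schwarz, $|\bar A_j|\le3$. Therefore $G\ge-1203J$, while $G(0)\le0$. ∎

### D.4 Proof of Lemma 4.4

Let $j\ge1$ be the first level with $\Pi_j<1/64$. Then $\Gamma(\Pi_{j-1})\ge1$. Write $a=(a_v)_{v\in V_j}$.

**Step 1: the block $y_j$.** We have $\nabla_{y_j}G=\mu y_j-\rho'(y_j)g$, where

$$
g=200\,\Gamma(\Pi_{j-1})\,\mathbf c_j(\beta_j)+\nabla_{Y_j}\bar A_j.
$$

By (5) and (6), $\|\nabla_{Y_j}\bar A_j\|^2\le\frac32\cdot4\|a\|^2\le9$. Hence $\|g\|\ge8\mu$ by (7).

If $\langle g,Y_j\rangle\le\|g\|/2$, Lemma B.2 finishes the proof. Otherwise,

$$
\frac16\le\frac1{2\sqrt6}-\frac{4.5}{200}\le\langle\mathbf c_j(\beta_j),Y_j\rangle\le\|a\|+\xi\sqrt{2M}\le\|a\|+\frac1{24}.
$$

We may thus assume that $\|a\|\ge1/8$.

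**Step 2: the next shared link is monotone.** Suppose $j<J$, and let $\partial$ denote differentiation in one score $t_{v\ell}$ with $v\in V_j$. We claim that $\partial B_{j+1}\ge0$.

This derivative is zero if $\theta_v=0$. Otherwise, $\partial\Pi_j=2\theta_v\,\partial\theta_v\ge0$. If $p_{j+1}>0$, Lemmas 4.1 and 4.2(2) give

$$
\|\partial\beta_{j+1}\|_1\le\frac{\|v+q_v-\beta_{j+1}\|_1\,\partial\Pi_j+\theta_v^2\|\partial q_v\|_1}{\Pi_j}\le7M^2\,\frac{\partial\Pi_j}{\Pi_j}.
$$

If $p_{j+1}=0$, then $\beta_{j+1}$ is constant and the final bound is trivial.

Each partial derivative of a bump is at most $8M^2$ in absolute value. On $\mathcal E$, each partial derivative of $\mathbf c_{j+1}$ therefore has norm at most $8M^2$.

Since $\Pi_j<1/64$, we also have $\Gamma'(\Pi_j)\ge\kappa\,\Gamma(\Pi_j)/(2\Pi_j)$. The second factor of $B_{j+1}$ is at least $1$. Hence

$$
\partial B_{j+1}\ge\Gamma(\Pi_j)\,\frac{\partial\Pi_j}{\Pi_j}\Bigl(\frac\kappa2-56M^4\Bigr)=0.
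$$

**Step 3: the block $z_j$.** By Step 2 and (6),

$$
\nabla_{z_j}G=\mu z_j-\rho'(z_j)\tilde g,\qquad
\tilde g=\sum_{v,\ell}\lambda_{v\ell}w_{v\ell},\qquad
\lambda_{v\ell}\ge\frac{\partial_s\varphi(a_v,s_{v\ell})}{|U_v|}\ge0.
$$

Only active vertices occur in this sum, and there are at most $S$ of them. Put $\Lambda_v=\sum_\ell\lambda_{v\ell}$. This is the coefficient of $u_v$ in $\tilde g$, so $\mathcal E$ gives $\|\tilde g\|\ge\|\Lambda\|/\sqrt2$.

Lemma 4.2(1) gives $s_{v\ell}\le\xi+2\theta_v$. Therefore

$$
\langle\tilde g,Z_j\rangle\le\|\Lambda\|\bigl(\xi\sqrt S+2\sqrt{\Pi_j}\bigr)\le\frac7{24}\|\Lambda\|\le\frac12\|\tilde g\|.
$$

It remains to bound $\|\tilde g\|$ from below. Apply Hölder's inequality over the pairs $(v,\ell)$ with $a_v>0$, using the weights $1/|U_v|$. Together with (5), it gives

$$
\|a\|^2\le\Bigl(\sum_{v,\ell}\frac{a_v^5}{|U_v|(a_v^2+s_{v\ell}^2)^{3/2}}\Bigr)^{2/5}\Bigl(\sum_{v,\ell}\frac{a_v^2+s_{v\ell}^2}{|U_v|}\Bigr)^{3/5}\le\bigl(\|a\|\,\|\Lambda\|\bigr)^{2/5}\Bigl(\frac92\Bigr)^{3/5}.
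$$

Thus $\|\Lambda\|\ge8^{-4}/10$, and so $\|\tilde g\|\ge8\mu$. Lemma B.2 applies. ∎

### D.5 Proof of Lemma 4.5

Let $N_0$ be the total number of Gaussian vectors. By Lemma 4.1, $\log N_0=O(M\log M+\log J)$. Take

$$
d_0=\bigl\lceil C(SM)^2\log(nQN_0/\varrho)\bigr\rceil.
$$

**The event $\mathcal E$.** For $0<r\le1$, an entry of the full Gram matrix differs from that of the identity by more than $r$ with probability at most $2e^{-cd_0r^2}$. Take $r=\xi^2/(20(M+2))$. A union bound and Gershgorin's theorem give $\mathbb P(\mathcal E)\ge1-\varrho/2$.

**Unknown vectors.** Fix all randomness other than the Gaussian vectors. Consider a query in the simulated run, just after (S1). The knowledge of the querying client arose from earlier rounds and from its own queries in the current round. In this process, the index of each newly revealed vector was a function of the vectors revealed before it. The query point is also a function of these vectors.

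Conditioning on this history is therefore the same as conditioning on the values of the known vectors. In particular, an unknown code has law $\mathcal N(0,I/d_0)$. If $\mathcal K_v\subseteq U_v$ indexes the known keys of $v$, an unknown key of $v$ is Gaussian with mean

$$
\hat w_v=\frac1{|\mathcal K_v|+1}\sum_{\ell\in\mathcal K_v}w_{v\ell}
$$

and covariance at most $2I/d_0$. The same holds for the output point, relative to everything known at termination.

Put $\zeta=\xi/(2M)$. Call a point *regular* if every unknown code and key, at every level $j$, satisfies

$$
\langle c_v,Y_j\rangle\le\zeta,\qquad\langle w_{v\ell}-\hat w_v,Z_j\rangle\le\zeta.
$$

Each inequality fails with conditional probability at most $e^{-d_0\zeta^2/4}$. Index the queries by the client and by its own query counter. A union bound over these $nQ$ points and the output shows that all are regular with probability at least $1-\varrho/2$.

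**Masking is exact at regular points.** For an unknown code, $\zeta<\xi$ implies that $a_v=0$ near the point.

For a vertex $v$, let $t^*$ be the maximum of $0$ and the scores $t_{v\ell}$ of its known keys. An unknown key satisfies

$$
t_{v\ell}\le\frac M{M+1}(t^*+\xi)+\zeta-\xi<\frac M{M+1}\,t^*.
$$

The last quantity is at most the masked value of $\theta_v$. By continuity and Lemma 4.2(1), masking changes neither $\theta_v$ nor $q_v$ near the point. The simulated answer is thus the true answer, and part 2 follows by induction over the queries.

At a regular output point, every active vertex has a known code or key. A known key implies a known code, by (S1). Each query reveals at most $2M$ codes per level, so each level has at most $S$ known codes. If no code of level $J$ is known, then $\Pi_J=0$. Lemma 4.4 gives part 3. ∎

### D.6 Proof of Lemma 4.6

Let $E$ be a set of at most $H/16$ types, and write $v(E)=\sum_{\ell\in E}v_\ell$. For $v\in V_j$, define the potentials

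$$
\Phi_E(c_v)=\frac H4e_j+\frac{p_j}2-v(E),\qquad\Phi_E(w_{v\ell})=\Phi_E(c_v)+\mathbf 1\{\ell\notin E\}.
$$

At the first level of an era, $\|v\|_\infty<1/(2M)$. At the last level, $v(E)\le\frac{17}8\cdot\frac H{16}$. Since $H\ge16$, it follows that

$$
\Phi_E(c_v)\le\frac H4e_j+\frac12\quad(p_j=0),\qquad
\Phi_E(c_v)\ge\frac H4(e_j+1)+\frac12\quad(p_j=H-1). \tag{8}
$$

**Step (S2) never increases the largest known potential.** Suppose it reveals $c_{v'}$ at level $j+1$. Then some key of level $j$ is known. If $p_{j+1}=0$, the claim follows from (8).

Otherwise, the masked $\beta_{j+1}$ is a convex combination of points $v+\mathbf e_\ell$ with $w_{v\ell}$ known. One of these points satisfies

$$
v(E)+\mathbf 1\{\ell\in E\}\le\beta_{j+1}(E)\le v'(E)+\frac12,
$$

where we used $\|v'-\beta_{j+1}\|_\infty<1/(2M)$. This rearranges to $\Phi_E(c_{v'})\le\Phi_E(w_{v\ell})$.

**Step (S1) does not increase it if the client's type lies in $E$.** The new keys have the same potential as their codes. A client without a type learns no keys.

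**One round.** Let $\Phi$ be the largest value of $\Phi_{E_0}$ among the vectors known at the start of a round. Participants with no type, or with a type in $E_0$, learn nothing of higher potential.

For a participant of type $\ell\notin E_0$, use $E=E_0\cup\{\ell\}$. By Lemma 4.1, every code and key satisfies

$$
\Phi_{E_0}-\frac{25}8\le\Phi_E\le\Phi_{E_0}+\frac18.
$$

Everything this participant learns has $\Phi_E\le\Phi+\frac18$, and hence $\Phi_{E_0}<\Phi+4$. Pooling the participants' knowledge only takes a maximum. Thus a round increases $\Phi$ by at most $4$, and only if it contains a type outside $E_0$.

By (8), initially $\Phi\le\frac12$, whereas every code of level $J$ has potential at least $\frac J4+\frac12$. At least $J/16$ such rounds are needed. ∎

## E Proofs of the Lower Bounds

**Scaling.** For $\gamma>0$, put

$$
f_i(x)=\gamma\sigma^2G_i(x/\sigma),\qquad\sigma=\frac{4\varepsilon}{\mu\gamma}.
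$$

All smoothness and similarity constants are multiplied by $\gamma$. The inequality $\|\nabla G\|\ge\mu/2$ becomes $\|\nabla f\|\ge2\varepsilon$.

By Lemma 4.3, the initial gap is at most $F^0$ whenever

$$
J\le\bar J:=c_0\gamma F^0/\varepsilon^2,\qquad c_0=\mu^2/(16\cdot1203).
$$

We always check that $\bar J\ge H$, and take $J=H\lfloor\bar J/H\rfloor\ge\bar J/2$.

**Similarity.** Private links of different levels involve disjoint blocks. Hence $G-G_1=-\sum_j\bar A_j$ is $C_0$-smooth on $\mathcal E$.

For a typed assignment, $G_i-G_0$ is $\omega C_0$-smooth for a $1/\omega$ fraction of the clients and zero for the others. The variance in Assumption 2.2 is at most the second moment about $G_0$. Therefore, on $\mathcal E$, the scaled problem lies in $\mathcal F$ if

$$
\gamma\le\frac1{C_0}\min\Bigl\{\Delta_1,\frac\delta{\sqrt\omega}\Bigr\}\qquad\text{and}\qquad L_1\ge M^{C_0}\gamma. \tag{9}
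$$

Below, $M\le128k$, so the second condition follows from $L_1\ge(2k)^C\Delta_1$. Also $J\le T_1$, so the dimension $2Jd_0$ obeys the stated bounds.

### E.1 Proof of Theorem 5.1

Use the typed assignment with

$$
H=16(k+1),\qquad\nu=\Bigl\lfloor\frac n{1280k}\Bigr\rfloor,\qquad\gamma=\frac{\Delta_1}{41C_0}.
$$

Then $M\nu\le n/10$ and $\omega\le40$. On $\mathcal E$, every $h_i$ has smoothness constant at most $(1+\omega)C_0\gamma\le\Delta_1$. Every $f_i$ is $L_1$-smooth if $C$ is large enough. The hypothesis $k\le cT_1$ ensures $\bar J\ge H$, and so $J\gtrsim T_1$.

Apply Lemma 4.5 with $\varrho=n^{-k}/100$ to each of the at most $n^k$ panels. Condition on the Gaussian vectors and sum the failure probabilities over the panels. This sum has expectation at most $1/100$. Fix vectors for which it is at most $1/100$. They necessarily satisfy $\mathcal E$.

For a given panel, let $E_0$ be the set of types of its members, so that $|E_0|\le k$. A round containing any other type must be paid. By Lemma 4.6, fewer than $J/16$ paid rounds reveal no code of level $J$. Outside the failure event, Lemma 4.5 then gives $\|\nabla f(\hat x)\|\ge2\varepsilon$. ∎

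### E.2 Proof of Theorem 5.2

**Reduction to the simulated run.** Take $Q=\lceil10K\rceil$ and $\varrho=1/10$. Consider a construction whose scaled problem lies in $\mathcal F$ on $\mathcal E$. Suppose that, with probability at least $9/10$, the simulated run does not learn a code of level $J$ in fewer than $R_0$ paid rounds.

On any problem in $\mathcal F$ of this dimension, Markov's inequality gives two bounds. Some client exceeds $Q$ queries with probability at most $1/10$. The output has $\|\nabla f(\hat x)\|\ge2\varepsilon$ with probability at most $1/4$.

By Lemma 4.5, with probability at least $1-\frac3{10}-\frac14>\frac25$, the event $\mathcal E$ holds and the real run uses at least $R_0$ paid rounds. Hence some problem in $\mathcal F$ requires at least $2R_0/5$ paid rounds in expectation. The same reasoning applies to the total number of rounds.

We use this reduction three times.

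**(a) The term $R:=\min\{T_1,T_\delta^2/k\}$.** Let $c_1\le1$ be a small absolute constant, and assume $R\ge1/c_1$. Use the typed assignment with

$$
k'=\min\{k,\lfloor c_1R\rfloor\},\qquad H=16(k'+1),\qquad\nu=\Bigl\lfloor\frac n{1280k}\Bigr\rfloor.
$$

Then $M\nu/n\le k'/(10k)$ and $\omega\le40k/k'$. Take the largest $\gamma$ allowed by the first condition in (9).

If $k'=k$, then $T_\delta/\sqrt\omega\ge R/7$. Otherwise $k'\ge c_1R/2$, and

$$
T_\delta/\sqrt\omega\ge\sqrt{Rk'/40}\ge\sqrt{c_1}\,R/9.
$$

In both cases, $\bar J\ge c_0\sqrt{c_1}\,R/(9C_0)$. For sufficiently small $c_1$, this exceeds $32c_1R\ge H$.

The expected number of panel members that have a type is $kM\nu/n\le k'/10$. With probability at least $9/10$, the panel therefore contains at most $k'$ types. Lemma 4.6 then gives $R_0=J/16\gtrsim R$ paid rounds.

**(b) The term $\sqrt n\,T_\delta/m$.** Assume $m\le n/50$ and $T_\delta\ge C_1\sqrt n$, where $C_1$ is large. Let $H=16$. Draw independent *owners* $o_1,\dots,o_J$ uniformly from $\{2,\dots,n\}$, and set $\omega_{ij\ell}=\frac nM\mathbf 1\{o_j=i\}$. Then

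$$
G_i=G_0-n\sum_{j:\,o_j=i}\bar A_j.
$$

The levels use disjoint blocks, so the average dissimilarity is at most $C_0\sqrt n$. Take $\gamma=\delta/(C_0\sqrt n)$, which is at most $\Delta_1/C_0$. The scaled problem lies in $\mathcal F$ on $\mathcal E$. Moreover, $\bar J\ge H$ and $J\gtrsim T_\delta/\sqrt n$.

Put $r=\lfloor n/(50m)\rfloor\ge1$. Let $\tau_j$ be the round in which a code of level $j$ first becomes known, with $\tau_1=0$.

Consider the simulated run in which level $j$ has no owner. This run is independent of $o_j$, and it never reveals a code of level $j+1$. It agrees with the original simulated run until $o_j$ makes a query while knowing a code of level $j$.

In the modified run, let $\mathcal C_j$ consist of the delegates and the participants of the first $r$ paid rounds from round $\tau_j$ onward. Then $|\mathcal C_j|\le m+rm\le n/25$, so $\mathbb P(o_j\in\mathcal C_j)\le1/20$.

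If $o_j\notin\mathcal C_j$ and $\tau_{j+1}$ is finite, the interval $[\tau_j,\tau_{j+1})$ contains at least $r$ paid rounds. These intervals are disjoint. By Markov's inequality, with probability at least $9/10$, at least half of the levels $j<J$ have $o_j\notin\mathcal C_j$. This gives

$$
R_0=\frac{(J-1)r}2\gtrsim\frac{\sqrt n}mT_\delta.
$$

**(c) The term $T_1$.** Assume $T_1\ge C_1$. Use the typed assignment with $H=16$ and $\nu=\lfloor n/128\rfloor$, so that $\omega\le4$. Take $\gamma=\Delta_1/(2C_0)$, which satisfies (9) and gives $\bar J\ge H$. Lemma 4.6 with $E_0=\varnothing$ shows that $\Omega(T_1)$ rounds are needed in total.

**The excluded cases.** If (a) or (c) does not apply, its term is $O(1)$. If $T_\delta<C_1\sqrt n$, the term in (b) is $O(n_m)$. If $m>n/50$, then

$$
\frac{\sqrt n}mT_\delta\le\frac{50\,T_\delta}{\sqrt n}\le50\min\Bigl\{T_1,\,1+\frac{T_\delta^2}k\Bigr\}\le50(1+R),
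$$

so this term is covered by (a).

A paid round costs at least $C_R$, and every round costs at least $1$. Taking the largest of the bounds and decreasing $c$ proves both claims. ∎
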